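\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Cost}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1.}\ }

\title{Noise and Lag Are Additive: The Query Complexity of\\ Stochastic Constrained Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
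A method that enforces many stochastic constraints must keep sampling each of them for two reasons: observations are noisy, and they become outdated as the decision moves. Existing guarantees either multiply these two costs or treat the whole range of a constraint as noise. We prove that the costs add. Consider $m$ convex $G$-Lipschitz functions on a Euclidean ball of diameter $D$, whose values are observed one at a time with variance $\sigma^2$. The dimension-free query complexity of minimizing their maximum to accuracy $\eps$ is
\[
\widetilde\Theta\bigl(m\sigma^2/\eps^2+m(GD/\eps)^{2/3}+(GD/\eps)^2\bigr).
\]
The law holds constraint by constraint. Apart from one shared term, a constraint with margin $s_i$ costs $1+\sigma_i^2/s_i^2+(G_iD/s_i)^{2/3}$ queries, and this is tight up to logarithms for every profile of noise levels, Lipschitz constants and margins. The upper bound is attained by a multiplier method that samples its pressure--memory residual on demand and damps the primal motion on several time scales. It assumes only second moments, holds in any norm with a strongly convex mirror map, and returns exactly feasible decisions with high probability without knowing the margins.
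\end{abstract}

\section{Introduction}
\label{sec:intro}

Fairness requirements, reserve levels and risk limits often give a decision problem one expectation constraint for every group or resource. Each constraint has its own data source, so the natural measure of effort is the number of single-constraint observations. A multiplier method needs these observations to average out noise and to keep its multipliers current. We ask how many observations the two tasks require together.

The question comes from Residual-Controlled Multiplier Learning (RCML) of \citet{liu2026rcml}. RCML distinguishes the \emph{pressure} that acts on the decision from the \emph{memory} that is stored, and it controls the residual between them. Its aims are to tolerate noise, to keep inactive constraints out of the dynamics, and to handle unequal constraint scales. Its analysis leaves a noise floor at fixed batch size, and filtering lowers the noise at the price of lag (Theorem~5.7 and Proposition~5.9 there). It does not determine whether noise and lag interact in this way for every method, or what an inactive constraint must cost.

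The complexity is known at two extremes, shown in Table~\ref{tab:compare}. With exact values, each function must be revisited about $(GD/\eps)^{2/3}$ times. We call this the lag cost. When the noise is as large as the range of the functions, the noise cost $\sigma^2/\eps^2$ per function is optimal. Between these extremes one can average every value down to accuracy $\eps$, which multiplies the two costs, or use a bound in terms of the range. For $G=D=1$ and $\sigma=\eps^{1/3}$, both routes cost $\eps^{-2}$ per function. We show that the correct cost is $\eps^{-4/3}$. We also show that noise up to $\sigma=\eps^{2/3}$, far above the target accuracy, costs only logarithmic factors.

\begin{table}[ht]
\centering\small
\caption{Queries needed to minimize the maximum of $m$ convex functions to accuracy $\eps$, up to logarithms.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Work & Observed values & Queries\\
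\midrule
\citet{carmon2021,asi2021} & exact & $m(GD/\eps)^{2/3}+(GD/\eps)^2$\\
\citet{soma2022,haghtalab2022} & noisy, in $[0,H]$ & $mH^2/\eps^2+(GD/\eps)^2$\\
Corollary~\ref{cor:minmax} & variance $\sigma^2$ & $m\sigma^2/\eps^2+m(GD/\eps)^{2/3}+(GD/\eps)^2$\\
\bottomrule
\end{tabular}
\end{table}

Our method, Damped Residual Multiplier Learning (DRML), is built in three stages. First, the memory is advanced by a crude forecast of each constraint. The pressure is never computed; it is estimated without bias for one sampled constraint per step. Second, the decision is damped toward anchors that are reset at different rates. The energy dissipated by this damping bounds how often each memory must be corrected. Third, an outer loop learns the accuracy that each constraint needs.

The paper makes three contributions.
\begin{itemize}
\item We prove an additive query bound for a single-loop multiplier method, with a separate noise level, Lipschitz constant and tolerance for each constraint (Theorem~\ref{thm:drml}). To our knowledge, the constraint-wise bound and its validity in general norms are new even for exact values.
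\item We obtain the same bound without knowing the margins. The resulting algorithm stops by itself at an exactly feasible, $\eps$-optimal decision (Theorems~\ref{thm:margins} and~\ref{thm:opt}).
\item We prove a lower bound that matches up to logarithms for every parameter profile, even against algorithms that know the margins (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}
\label{sec:related}

Three lines of work meet here. The first studies multipliers under noisy feedback. The second counts queries to individual functions. The third supplies the tools from which DRML is assembled.

\paragraph{Multiplier updates under sampled constraints}
Stochastic approximation methods for convex expectation constraints take on the order of $\eps^{-2}$ iterations and sample every constraint in each one \citep{yu2017,lan2020,boob2023}. RCML \citep{liu2026rcml} also observes the whole constraint vector. \citet{liu2026bias} show that projecting a noisy pressure can shift the equilibrium, and they restore almost sure convergence by recursive estimation. We take the separation of pressure and memory from RCML and use it to avoid observing most constraints.

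\paragraph{Query complexity with many functions}
For exact values, \citet{carmon2021} proved the lower bound in the first row of Table~\ref{tab:compare} and attained its first term by ball acceleration. \citet{asi2021} attained both terms. The approach extends to robust objectives over finite data sets \citep{carmon2022} and to smooth functions on the simplex \citep{carmon2024}. The sampled-max method of \citet{gladin2026} also assumes exact values. \citet{carmon2021} note that the known stochastic primal--dual methods give only $\widetilde O(m\eps^{-2})$ in general. DRML is a primal--dual method and uses no acceleration.

For bounded noisy losses, the minimax rate is known from group distributionally robust optimization \citep{soma2022,haghtalab2022,zhang2023}. \citet{nguyen2024} improve it under a gap condition imposed at every point of the domain. Our bound depends on the margins at a single point. \citet{abronin2026} show that noisy constraint values force a factor $m$ when a call returns one component.

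\paragraph{Damping and randomized estimation}
Exponential multipliers and proximal primal terms are classical \citep{tseng1993,rockafellar1976}. Regularization toward an anchor is used for variance reduction in games \citep{carmon2019}, and random anchor resets appear in \citet{kovalev2020} and \citet{alacaoglu2022}. \citet{karmarkar2026} regularize toward several centres and obtain the exponent $2/3$ for matrix--vector queries in bilinear games. We also use the Poisson estimator of an exponential \citep{beskos2006}, a boost of small weights in the spirit of \citet{herbster1998}, and constraint reweighting in the spirit of \citet{clarkson1995}. The new step is to bound the number of memory corrections by the dissipated energy, on all time scales at once and independently of the noise.

\section{Problem Statement and Preliminaries}
\label{sec:problem}

\subsection{Decision Problem and Query Model}

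Let $\X\subset\mathbb R^n$ be compact and convex, and let $c_1,\dots,c_m:\X\to\mathbb R$ be convex. The \emph{feasibility problem} asks for $x\in\X$ with $c(x)\le0$. Given a nonempty set $\mathcal O$ of objective indices, the \emph{optimization problem} is
\begin{equation}
\label{eq:problem}
F^\star=\min_{x\in\X}\ F(x):=\max_{i\in\mathcal O}c_i(x)
\quad\text{s.t.}\quad c_i(x)\le0,\ \ i\notin\mathcal O .
\end{equation}
The case $|\mathcal O|=1$ is expectation-constrained optimization. The case $|\mathcal O|=m$ is minimization of the worst expected loss.

A query names one index $i$ and one point $x\in\X$. It returns either a value $\hat c$ or a subgradient $\hat g$. Conditionally on everything that precedes the answer,
\begin{equation}
\label{eq:oracle}
\E\hat c=c_i(x),\quad \operatorname{Var}\hat c\le\sigma_i^2,\qquad
\E\hat g\in\partial c_i(x),\quad \E\|\hat g\|_*^2\le G_i^2 .
\end{equation}
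Here $\|\cdot\|$ is any norm, $\|\cdot\|_*$ is its dual, and $\sigma_i\ge0$ and $G_i>0$ are known. In particular, $c_i$ is $G_i$-Lipschitz. We count both kinds of query.

\subsection{Geometry}

Let $\omega$ be continuously differentiable and $1$-strongly convex on $\X$ with respect to $\|\cdot\|$. Its Bregman divergence is
\[
B(z,x)=\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle\ge\tfrac12\|z-x\|^2 .
\]
Fix $x_0\in\X$ and $D>0$ with $B(z,x_0)\le D^2/8$ for all $z\in\X$. Then $\X$ has diameter at most $D$. For a Euclidean ball, $D$ can be taken equal to the diameter. For the simplex with the $\ell_1$ norm, or the spectrahedron with the trace norm, one can take $D=O(\sqrt{\log n})$.

Suppose that $x^+$ minimizes $\langle g,x\rangle+\sum_jw_jB(x,a_j)$ over $\X$, where $w_j\ge0$. The first-order optimality condition gives the three-point inequality
\begin{equation}
\label{eq:three}
\langle g,x^+-z\rangle\le\sum_jw_j\bigl[B(z,a_j)-B(z,x^+)-B(x^+,a_j)\bigr],\qquad z\in\X .
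\end{equation}

\subsection{The Cost of a Margin Profile}

\begin{definition}
For $s\in\mathbb R^m$ with positive entries, let
\begin{equation}
\label{eq:cost}
\phi_i(s_i)=\underbrace{\frac{\sigma_i^2}{s_i^2}}_{\text{noise}}+\underbrace{\Bigl(\frac{G_iD}{s_i}\Bigr)^{2/3}}_{\text{lag}},
\qquad
\Cost(s)=m+\sum_{i=1}^m\phi_i(s_i)+\max_i\Bigl(\frac{G_iD}{s_i}\Bigr)^2 .
\end{equation}
Set $\Cost(s)=\infty$ if some $s_i\le0$.
\end{definition}

The cost is nonincreasing in $s$. For $a\ge1$,
\begin{equation}
\label{eq:scaling}
a^{2/3}\phi_i(s_i)\le\phi_i(s_i/a)\le a^2\phi_i(s_i),\qquad \Cost(s/a)\le a^2\Cost(s).
\end{equation}
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides logarithmic factors.

\section{Methodology}
\label{sec:method}

We first describe a single-loop routine for given tolerances $t_1,\dots,t_m>0$, and then a module that learns the tolerances. In describing and analyzing the routine we take $D=1$. This amounts to replacing $\|\cdot\|$, $\omega$ and $G_i$ by $\|\cdot\|/D$, $\omega/D^2$ and $G_iD$. Put
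\[
L=13+3\log m,\qquad y_i=\frac{Lc_i}{t_i},\qquad \nu_i=\frac{L\sigma_i}{t_i},\qquad \kappa_i=\frac{LG_i}{t_i},\qquad \kappa=\max_i\kappa_i .
\]
The \emph{rate} $K_i$ of constraint $i$ is the least power of two with
\begin{equation}
\label{eq:rate}
K_i\ge\max\{8,\ 32\nu_i^2,\ \kappa_i^{2/3}\}.
\end{equation}
Let $\mathcal K$ be the set of distinct rates and let $J=|\mathcal K|\le m$. The remaining constants, which we have not optimized, are
\[
M=250J,\qquad V=44L,\qquad \Lambda=350VM,\qquad \Gamma=\Lambda/L .
\]
The routine takes $T$ steps of size $\alpha=1/T$, where $T$ is the least power of two with
\begin{equation}
\label{eq:T}
T\ge\max\{\max_iK_i,\ 202M\kappa^2,\ (\kappa+V+\Lambda)^2\}.
\end{equation}

\subsection{A Sampled Pressure--Memory Residual}

Every rate $K\in\mathcal K$ has an \emph{anchor} $a^K\in\X$. Every constraint $i$ has three pieces of state:
\begin{itemize}
\item a \emph{memory} $u_i>0$;
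\item a \emph{forecast} $p_i$, the median of $r$ value queries to $y_i$ at $a^{K_i}$, where $r$ is the least odd integer with $2^r\ge100m(T+1)$;
\item a \emph{block}, which holds the iterates since the memory was last corrected. We write $\bar x_i$ for their average and $h_i$ for $\alpha$ times their number.
\end{itemize}
Within a block, $\log u_i$ integrates the forecast, which costs no queries. The residual and the pressure are
\begin{equation}
\label{eq:pressure}
d_i=h_i\bigl(y_i(\bar x_i)-p_i\bigr),\qquad \lambda_i=u_ie^{d_i},
\end{equation}
with $d_i=0$ for an empty block. The algorithm knows neither quantity.

To apply the pressure, it draws an index $I$ with probability $u_I/U$, where $U=\sum_iu_i$, and queries a subgradient $\hat g$ of $y_I$ at the current iterate. It then draws $R\sim\mathrm{Poisson}(1)$, queries $R$ values $\hat y_1,\dots,\hat y_R$ of $y_I$ at $\bar x_I$, and forms
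\begin{equation}
\label{eq:estimator}
\hat G=U\,\hat g\prod_{l=1}^R\bigl(1+h_I(\hat y_l-p_I)\bigr).
\end{equation}
For an empty block the product is $1$ and no value is queried. The product has mean $e^{d_I}$, so value noise does not bias the pressure.

\subsection{Multirate Damping and the Algorithm}

Algorithm~\ref{alg:drml} pulls the decision toward each anchor $a^K$ with strength $K$ and resets that anchor at rate $K$. We write $\clip$ for projection onto $[-2,2]$. The probability vector $q$ and the boost $b_{k,i}$ matter only for learning margins.

\begin{algorithm}[ht]
\caption{Damped Residual Multiplier Learning}
\label{alg:drml}
\begin{algorithmic}[1]
\REQUIRE Tolerances $t$ and a probability vector $q\in\mathbb R^m$.
\STATE Set $u_{0,i}=1/m$ and $a_0^K=x_0$. Draw all forecasts. All blocks are empty.
\FOR{$k=0,\dots,T-1$}
\STATE Form $\hat G_k$ at $x_k$ by \eqref{eq:estimator}.
\STATE $x_{k+1}=\arg\min_{x\in\X}\bigl\{\alpha\langle\hat G_k,x\rangle+B(x,x_k)+\alpha\sum_{K\in\mathcal K}K\,B(x,a_k^K)\bigr\}$.
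\STATE For each $i$, append $x_k$ to the block and set
\[
b_{k,i}=V\,\ind\{u_{k,i}\le q_i/V\},\qquad u'_{k,i}=u_{k,i}\exp\bigl(\alpha(p_i+b_{k,i})\bigr).
\]
\STATE For each $K$, reset $a^K_{k+1}=x_{k+1}$ with probability $\alpha K$. Otherwise keep $a^K_{k+1}=a^K_k$.
\STATE For each $i$, close the block if (a) $a^{K_i}$ was reset, or (b) $h_i=1/K_i$ or $k=T-1$, or (c) $\kappa_ih_i\|\bar x_i-a_k^{K_i}\|>1/2$. To close it, query one value $\hat y$ of $y_i$ at $\bar x_i$, set
\[
u_{k+1,i}=u'_{k,i}\exp\bigl(\clip(h_i(\hat y-p_i))-h_i\bigr),
\]
and empty the block. In case (a), then draw a new forecast at $a_{k+1}^{K_i}$. If the block is not closed, set $u_{k+1,i}=u'_{k,i}$.
\ENDFOR
\RETURN $\hat x=\alpha\sum_{k<T}x_k$.
\end{algorithmic}
\end{algorithm}

A run is aborted, with output $x_0$, if it would exceed
\begin{equation}
\label{eq:cap}
Q_{\max}=200T+100(r+2)\sum_i(K_i+1)+8M\sum_iK_i
\end{equation}
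queries.

The rates \eqref{eq:rate} have a simple explanation. Damping at rate $K$ keeps the iterates at a typical distance $K^{-1/2}$ from the anchor. Over a block of duration $1/K$, motion therefore adds about $\kappa_iK^{-3/2}$ to the residual. Separately, the noise of all corrections together has variance at most $\nu_i^2/K$. Keeping both quantities bounded puts two independent lower bounds on $K$, so the two costs add.

\subsection{Margin-Learning Module}

A constraint with a large margin should be given a large tolerance, but the margins are unknown. Algorithm~\ref{alg:margins} keeps a trial profile $\hat s$ of fixed total cost $N$. It enlarges the entries for which DRML finds room and shrinks the others. For a set $\mathcal A$ of indices we write $q(\mathcal A)=\sum_{i\in\mathcal A}q_i$.

\begin{algorithm}[ht]
\caption{Margin learning}
\label{alg:margins}
\begin{algorithmic}[1]
\REQUIRE Budget $N\ge2m$ and failure probability $\delta\in(0,1/3]$.
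\STATE Set $j_\star=\lceil2+\frac32\log_2m\rceil$, $n_\star=\lceil\log(2j_\star/\delta)\rceil$ and $\theta_i=G_iD/\sqrt N$. Define $\hat s_0$ by $\phi_i(\hat s_{0,i})=N/m$.
\FOR{$j=0,\dots,j_\star-1$}
\STATE Set $t_i=(\hat s_{j,i}+\theta_i)/4$ and $q_i=\phi_i(\hat s_{j,i})/N$.
\STATE Run Algorithm~\ref{alg:drml} on the functions $c_i+\theta_i$ and call its output $x^+$.
\STATE For each $i$, use a median of means to compute $\bar c_i$ such that $0\le\bar c_i-c_i(x^+)-\theta_i\le t_i$, except with probability $\delta/(2mj_\star n_\star)$.
\STATE Let $\mathcal A=\{i:\bar c_i\le-20t_i\}$. Accept if $\bar c\le2t$ and $q(\mathcal A)\ge31/32$. Otherwise repeat from line~4, and return \textsc{fail} after $n_\star$ rejections in this phase.
\STATE Set $\tilde x_{j+1}=(\tilde x_j+x^+)/2$, where $\tilde x_0$ is the point accepted in phase $0$.
\STATE Set $s'_i=3\hat s_{j,i}$ for $i\in\mathcal A$ and $s'_i=\hat s_{j,i}/4$ otherwise. Let $\hat s_{j+1}$ be the positive multiple of $s'$ with $\sum_i\phi_i(\hat s_{j+1,i})=N$.
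\ENDFOR
\RETURN $\tilde x_{j_\star}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

Section~\ref{sec:residual} controls the sampled residual. Section~\ref{sec:energy} proves an energy inequality, and Section~\ref{sec:additive} derives the additive query bound from it. Sections~\ref{sec:unknown} and~\ref{sec:objective} handle unknown margins and the objective. Section~\ref{sec:lower} proves the lower bounds.

\paragraph{Scope}
The upper bounds use only the assumptions of Section~\ref{sec:problem}. They need no smoothness and no bound on the multipliers. The lower bounds concern Euclidean balls of large dimension. Sections~\ref{sec:residual} and~\ref{sec:energy} treat Algorithm~\ref{alg:drml} without the cap \eqref{eq:cap}.

\subsection{Control of the Sampled Residual}
\label{sec:residual}

Let $d_{k,i}$ and $\lambda_{k,i}$ be the quantities \eqref{eq:pressure} at the start of step $k$. Let $d'_{k,i}$ and $\lambda'_{k,i}$ be their values just after line~5. Call a forecast \emph{accurate} if $|p_i-y_i(a^{K_i})|\le K_i/4$.

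\begin{lemma}[Bounded residual]
\label{lem:residual}
With probability at least $0.99$, all forecasts are accurate. If those drawn before step $k$ are accurate, then $|d_{k,i}|\le1$ and $|d'_{k,i}|\le1$ for every $i$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality and \eqref{eq:rate}, a value query errs by more than $K_i/4$ with conditional probability at most $16\nu_i^2/K_i^2\le1/16$. A median of $r$ queries therefore errs by more than $K_i/4$ with probability at most $2^r16^{-r/2}=2^{-r}$. There are at most $m(T+1)$ forecasts, which gives the first claim.

Rule (a) keeps the anchor $a$ and the forecast fixed during a block. Rule (b) keeps $h_i\le1/K_i$, since $K_i$ divides $T$. Rule (c) gives $\kappa_ih_i\|\bar x_i-a\|\le1/2$ at the start of a step. Appending $x_k$ adds $\alpha(x_k-a)$ to $h_i(\bar x_i-a)$, and $\alpha\kappa\le1/4$ by \eqref{eq:T}. Both before and after line~5, it follows that
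\[
|d_i|\le\kappa_ih_i\|\bar x_i-a\|+h_i|y_i(a)-p_i|\le\tfrac34+\tfrac14 . \qedhere
\]
\end{proof}

\begin{lemma}[Exponentials of a noisy residual]
\label{lem:exp}
Let $|d|\le1$ and $0\le h\le1$. Suppose that each of $Z_1,Z_2,\dots$ has mean $d$ and variance at most $h/32$, conditionally on its predecessors and on $R\sim\mathrm{Poisson}(1)$.
\begin{enumerate}
\item[(i)] The product $\Pi=\prod_{l\le R}(1+Z_l)$ satisfies $\E\Pi=e^d$ and $\E\Pi^2\le e^4$.
\item[(ii)] The error $\zeta=\clip(Z_1)-d$ satisfies $\E e^{\zeta}\le e^h$ and $\E e^{-\zeta}\le e^h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\E a^R=e^{a-1}$, we have $\E\Pi=\E(1+d)^R=e^d$. Each factor has conditional second moment at most $(1+d)^2+h/32\le5$. Hence $\E\Pi^2\le\E5^R=e^4$.

(ii) Put $w=Z_1-d$. If $|w|\le1$, then $\zeta=w$ and $e^{\pm\zeta}\le1\pm w+w^2$. If $|w|>1$, then $e^{\pm\zeta}\le e^3\le1\pm w+22w^2$. Taking expectations gives $\E e^{\pm\zeta}\le1+22h/32\le e^h$.
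\end{proof}

The lemma applies to $Z=h_i(\hat y-p_i)$ for a query at $\bar x_i$. Its mean is the current residual, and its variance is at most $h_i^2\nu_i^2\le h_i\nu_i^2/K_i\le h_i/32$.

\subsection{Energy Dissipation}
\label{sec:energy}

Fix $z\in\X$ with $c(z)\le0$, and let
\[
\mathcal S=\{i:c_i(z)\le-\Gamma t_i\}=\{i:y_i(z)\le-\Lambda\}.
\]
Define the total pressure, the primal energy and the dissipation by
\[
\Psi_k=\sum_i\lambda_{k,i},\qquad
W_k=B(z,x_k)+\sum_{K\in\mathcal K}B(z,a^K_k),\qquad
\mathcal D_k=\alpha\sum_{K\in\mathcal K}K\,B(x_{k+1},a^K_k).
\]
The Lyapunov function is the sum of nonnegative terms
\begin{equation}
\label{eq:Y}
Y_k=2+\Psi_k+W_k+\sum_{j<k}\mathcal D_j+\alpha\Lambda\sum_{j<k}\sum_{i\in\mathcal S}\lambda_{j,i}.
\end{equation}
Let $\tau$ be the first $k\le T$ such that $Y_k>M$ or some forecast drawn before step $k$ is inaccurate. Set $\tau=T$ if there is no such $k$. We write $\E_k$ for expectation given everything before step $k$.

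\begin{proposition}[Energy inequality]
\label{prop:energy}
On $\{k<\tau\}$ we have $\E_kY_{k+1}\le(1+2\alpha)Y_k$. Consequently $\E Y_\tau\le M/10$.
\end{proposition}

\begin{proof}
Assume $k<\tau$ and put $\Delta_i=y_i(x_k)-y_i(z)$, so that $|\Delta_i|\le\kappa$.

\proofstep{Step 1: the sampled direction}
Condition on $I$ and $\hat g$ in \eqref{eq:estimator} and apply Lemma~\ref{lem:exp}(i). The subgradient inequality then gives
\[
\E_k\langle\hat G_k,x_k-z\rangle\ge\sum_iu_{k,i}e^{d_{k,i}}\Delta_i=\sum_i\lambda_{k,i}\Delta_i .
\]
Lemma~\ref{lem:residual} gives $U\le e\Psi_k$. Since $\Psi_k\le M$ and $e^6<404$, condition \eqref{eq:T} yields
\[
\tfrac12\alpha^2\E_k\|\hat G_k\|_*^2\le\tfrac12\alpha^2e^4\kappa^2U^2\le202\alpha^2\kappa^2M\Psi_k\le\alpha\Psi_k .
\]

\proofstep{Step 2: the decision and the anchors}
Apply \eqref{eq:three} to line~4, and use
$\alpha\langle\hat G_k,x_k-x_{k+1}\rangle\le B(x_{k+1},x_k)+\frac12\alpha^2\|\hat G_k\|_*^2$. This gives
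\[
\alpha\langle\hat G_k,x_k-z\rangle\le B(z,x_k)-B(z,x_{k+1})+\sum_K\alpha K\bigl[B(z,a_k^K)-B(z,x_{k+1})\bigr]-\mathcal D_k+\tfrac12\alpha^2\|\hat G_k\|_*^2 .
\]
The $K$th summand is exactly the expected decrease of $B(z,a^K)$ under the reset in line~6. Step~1 therefore implies
\begin{equation}
\label{eq:primal}
\E_k[W_{k+1}+\mathcal D_k]\le W_k-\alpha\sum_i\lambda_{k,i}\Delta_i+\alpha\Psi_k .
\end{equation}

\proofstep{Step 3: the pressures}
Line~5 changes the block of $i$ from $(h,\bar x)$ to $(h+\alpha,\bar x')$. The forecast cancels between the memory and the residual, so
\[
\log\frac{\lambda'_{k,i}}{\lambda_{k,i}}=\alpha b_{k,i}+(h+\alpha)y_i(\bar x')-h\,y_i(\bar x)\le\alpha\bigl(b_{k,i}+y_i(x_k)\bigr).
\]
The inequality is Jensen's, and the term $h\,y_i(\bar x)$ is zero for an empty block. The right-hand side is at most $w_i=\alpha(\Delta_i+b_{k,i}-\Lambda\ind\{i\in\mathcal S\})$. By \eqref{eq:T}, $w_i^2\le\alpha\le1$. Hence $\lambda'_{k,i}\le\lambda_{k,i}(1+w_i+\alpha)$.

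If the block stays open, then $\lambda_{k+1,i}=\lambda'_{k,i}$. If it is closed, then
\begin{equation}
\label{eq:close}
\lambda_{k+1,i}=u_{k+1,i}=\lambda'_{k,i}e^{\zeta-h_i},\qquad \zeta=\clip\bigl(h_i(\hat y-p_i)\bigr)-d'_{k,i}.
\end{equation}
The decision to close precedes the query $\hat y$. By Lemma~\ref{lem:exp}(ii), closing does not increase the pressure in conditional expectation. Finally, $\sum_i\lambda_{k,i}b_{k,i}\le e\sum_iu_{k,i}b_{k,i}\le e\sum_iq_i=e$. Thus
\begin{equation}
\label{eq:dual}
\E_k\Psi_{k+1}\le(1+\alpha)\Psi_k+\alpha\sum_i\lambda_{k,i}\Delta_i+e\alpha-\alpha\Lambda\sum_{i\in\mathcal S}\lambda_{k,i}.
\end{equation}

\proofstep{Step 4: summation}
The terms containing $\Delta_i$ cancel when \eqref{eq:primal} and \eqref{eq:dual} are added. Since $Y_k\ge2+\Psi_k$,
\[
\E_kY_{k+1}\le Y_k+2\alpha\Psi_k+e\alpha\le(1+2\alpha)Y_k .
\]
Iterating for the stopped process gives $\E Y_\tau\le e^2Y_0\le e^2\bigl(3+(J+1)/8\bigr)\le25J$.
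\end{proof}

\subsection{The Additive Query Bound}
\label{sec:additive}

\begin{theorem}[Noise and lag are additive]
\label{thm:drml}
Algorithm~\ref{alg:drml} makes $O\bigl(\Cost(t)\log^3(2\Cost(t))\bigr)$ queries, and $\Gamma=O(\log(2\Cost(t)))$. If $z\in\X$ satisfies $c(z)\le0$, then with probability at least $4/5$:
\begin{enumerate}
\item[(i)] $c_i(\hat x)\le t_i$ for every $i$;
\item[(ii)] the set $\{i:c_i(z)\le-\Gamma t_i\text{ and }c_i(\hat x)>-21t_i\}$ has $q$-mass at most $1/64$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\sum_iK_i=O(L^2\Cost(t))$ and $\kappa^2\le L^2\Cost(t)$. Each of $L$, $J$, $r$ and $\Gamma$ is $O(\log(2\Cost(t)))$, and $\Lambda^2=O(L^2J^2)=O(L^2\Cost(t))$. So the cap \eqref{eq:cap} has the stated order. We now analyze the uncapped run and show that it respects the cap on a good event.

\proofstep{Step 1: the good event}
For each $i$, consider the blocks closed in steps $k<\tau$, with durations $h$ and errors $\zeta$ as in \eqref{eq:close}. Lemma~\ref{lem:exp}(ii) and the tower property give $\E\exp(-\sum(\zeta+h))\le1$. Also $\sum h\le1$. By Markov's inequality and a union bound, with probability at least $0.99$,
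\begin{equation}
\label{eq:noise}
-\textstyle\sum\zeta\le1+\log(100m)\qquad\text{for every }i .
\end{equation}
By Lemma~\ref{lem:residual} and Proposition~\ref{prop:energy}, with probability at least $0.89$ all forecasts are accurate and $Y_\tau\le M$. In that case $\tau=T$. We work on the intersection of these events, which has probability at least $0.88$.

\proofstep{Step 2: dissipation bounds the number of corrections}
Fix $i$ and write $K=K_i$ and $a_k=a_k^K$. For a block that satisfies rule (c), the Cauchy--Schwarz inequality and the bounds $h_i\le1/K$ and $\kappa_i^2\le K^3$ give
\[
\tfrac14<\kappa_i^2\Bigl\|\alpha\sum_{k\in\text{block}}(x_k-a_k)\Bigr\|^2
\le K\cdot\alpha K\sum_{k\in\text{block}}\|x_k-a_k\|^2 .
\]
We have $x_0=a_0$. For $k\ge1$ we have $a_k\in\{a_{k-1},x_k\}$, so $\|x_k-a_k\|^2\le2B(x_k,a_{k-1})$. Therefore
\[
\alpha K\sum_{k<T}\|x_k-a_k\|^2\le2\sum_{k<T}\mathcal D_k\le2M .
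\]
The blocks are disjoint, so rule (c) applies to at most $8MK_i$ of them.

Anchor $a^{K_i}$ is reset $K_i$ times in expectation, and rule (b) applies at most $K_i+1$ times. Line~3 uses at most $2T$ queries in expectation over the run. All queries not caused by rule (c) thus number at most $2T+(r+2)\sum_i(K_i+1)$ in expectation. By Markov's inequality, the cap is respected after discarding a further event of probability $0.01$.

\proofstep{Step 3: feasibility}
Over one complete block of $i$, with average $\bar x$, the value $\log u_i$ changes by
\[
h\,y_i(\bar x)+\zeta-h+\alpha\sum_{k\in\text{block}}b_{k,i}.
\]
All blocks are closed at the end. Their durations sum to $1$, and $\sum h\bar x=\hat x$. Moreover $u_{0,i}=1/m$ and $u_{T,i}=\lambda_{T,i}\le M\le250m$. Summing over blocks and using Jensen's inequality and \eqref{eq:noise},
\begin{equation}
\label{eq:final}
y_i(\hat x)+\alpha\sum_{k<T}b_{k,i}\le\log(250m^2)+2+\log(100m)\le L .
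\end{equation}
Since $b_{k,i}\ge0$, this proves (i).

\proofstep{Step 4: room on most loose constraints}
Let $\beta_i$ be the fraction of steps with $b_{k,i}=0$. At such steps $\lambda_{k,i}\ge q_i/(eV)$. The last term of \eqref{eq:Y} is at most $M$, so
\[
\sum_{i\in\mathcal S}q_i\beta_i\le eVM/\Lambda\le1/128 .
\]
The indices in $\mathcal S$ with $\beta_i>1/2$ therefore have $q$-mass at most $1/64$. For the others, \eqref{eq:final} gives $y_i(\hat x)\le L-V/2=-21L$. This proves (ii).
\end{proof}

The run never needs a single constraint value to accuracy $t_i$. A forecast may be wrong by $K_it_i/(4L)$, and only the accumulated correction error in \eqref{eq:noise} has to be small.

\subsection{Unknown Margins and Exact Feasibility}
\label{sec:unknown}

\begin{theorem}[Adaptation to the margin profile]
\label{thm:margins}
Algorithm~\ref{alg:margins} makes $O(N\log^5(N/\delta))$ queries. There is an absolute constant $C_0$ such that, on every instance, the following hold with probability at least $1-\delta$.
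\begin{enumerate}
\item[(i)] If it returns a point $x$, then $\Cost(-c(x))\le9N$. In particular, $c_i(x)<0$ for all $i$.
\item[(ii)] If some $z\in\X$ has $\Cost(-c(z))\le N/(C_0\log^2N)$, then it returns a point.
\end{enumerate}
\end{theorem}

\begin{proof}
\proofstep{Step 1: query count}
In every phase, $t\ge\hat s_j/4$ and $t\ge\theta/4$. By \eqref{eq:scaling}, $\Cost(t)\le m+16N+16N\le33N$. So line~4 costs $O(N\log^3N)$ queries, and we can choose $C_0$ such that $64\Gamma^2\le C_0\log^2N$ in every call.

A mean of $1+\lceil64\sigma_i^2/t_i^2\rceil$ values errs by more than $t_i/2$ with conditional probability at most $1/16$. Take a median of $O(\log(N/\delta))$ such means and add $t_i/2$. As in Lemma~\ref{lem:residual}, this implements line~5, with $O(N\log(N/\delta))$ queries. There are at most $j_\star n_\star$ trials, which gives the query bound. With probability at least $1-\delta/2$, all bounds in line~5 are valid.

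\proofstep{Step 2: proof of (i)}
Suppose that these bounds are valid. A point accepted in phase $j$ satisfies
\begin{equation}
\label{eq:accepted}
c_i(x^+)+\tfrac12\theta_i\le\tfrac12\hat s_{j,i}\quad\text{for all }i,\qquad
c_i(x^+)+\tfrac12\theta_i\le-5\hat s_{j,i}\quad\text{for }i\in\mathcal A .
\end{equation}
We show by induction that
\begin{equation}
\label{eq:invariant}
c(\tilde x_j)+\tfrac12\theta+\hat s_j\le2^{1-j}\hat s_0 .
\end{equation}
For $j=0$ this follows from \eqref{eq:accepted}. Averaging \eqref{eq:accepted} with \eqref{eq:invariant} gives $c(\tilde x_{j+1})+\frac12\theta+s'\le2^{-j}\hat s_0$. By \eqref{eq:scaling} and the acceptance rule,
\[
\sum_i\phi_i(s'_i)\le N\bigl(3^{-2/3}+16/32\bigr)\le N .
\]
Hence $\hat s_{j+1}\le s'$, which completes the induction.

Since $\phi_i(\hat s_{j,i})\le N=m\phi_i(\hat s_{0,i})$, inequality \eqref{eq:scaling} gives $\hat s_j\ge m^{-3/2}\hat s_0$. At $j=j_\star$, the right-hand side of \eqref{eq:invariant} is therefore at most $\hat s_j/2$. So $-c(\tilde x_j)\ge(\hat s_j+\theta)/2$, and this profile costs at most $m+4N+4N\le9N$.

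\proofstep{Step 3: proof of (ii)}
Let $s=-c(z)$ and consider any trial. Since $\Cost(s)\le N/(64\Gamma^2)$, we have $s_i\ge8\Gamma\theta_i$ for all $i$. In particular, $z$ is feasible for $c+\theta$.

If $s_i<\Gamma\hat s_{j,i}$, then $\phi_i(\hat s_{j,i})\le\Gamma^2\phi_i(s_i)$. Such indices have total $q$-mass at most $\Gamma^2\Cost(s)/N\le1/64$. Every other index satisfies
\[
\theta_i+\Gamma t_i\le\bigl(\tfrac18+\tfrac14+\tfrac1{32}\bigr)s_i\le s_i,
\qquad\text{that is,}\qquad c_i(z)+\theta_i\le-\Gamma t_i .
\]
Apply Theorem~\ref{thm:drml}. With conditional probability at least $4/5$, we have $c(x^+)+\theta\le t$, and $c_i(x^+)+\theta_i\le-21t_i$ on a set of $q$-mass at least $31/32$. Such a trial is accepted when the bounds in line~5 are valid. The probability that some phase has $n_\star$ trials without this property is at most $j_\star5^{-n_\star}\le\delta/2$.
\end{proof}

\subsection{Optimization with a Stopping Rule}
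\label{sec:objective}

For a level $v$, define the margins $s_i(x,v)=v-c_i(x)$ for $i\in\mathcal O$ and $s_i(x,v)=-c_i(x)$ otherwise. The cost of accuracy $\eps$ in \eqref{eq:problem} is
\[
\Cost_\eps=\inf_{z\in\X}\Cost\bigl(s(z,F^\star+\eps)\bigr).
\]
It is finite whenever the constraints can be satisfied strictly.

\begin{theorem}[Constrained optimization]
\label{thm:opt}
Suppose that $\Cost_\eps<\infty$ and that an interval $[v_-,v_+]$ containing $F^\star$ is known. There is an algorithm that is not given $\Cost_\eps$ and, with probability at least $1-\delta$, stops at a feasible point $x$ of \eqref{eq:problem} with $F(x)\le F^\star+\eps$ after
\[
\Cost_\eps\cdot\operatorname{polylog}\bigl(\Cost_\eps,\ 2+(v_+-v_-)/\eps,\ 1/\delta\bigr)
\]
queries.
\end{theorem}

\begin{proof}
\proofstep{Step 1: the procedure}
To \emph{test} a level $v$, run Algorithm~\ref{alg:margins} on the functions $-s_i(\cdot,v)$. Round $k=1,2,\dots$ uses the budget $N=2^km$. It first tests $v_++\eps$ and ends if that test fails. Otherwise it bisects $[v_-,v_++\eps]$ down to length $\eps/4$, moving the upper end on success and the lower end on failure. Let $v$ be the final upper end and $x$ the point found there.

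The round then tests $v-\eps/2$ with a budget $N^+=O(N\log^2N)$ such that $N^+/(C_0\log^2N^+)\ge36N$. If this last test fails, the algorithm outputs $x$. Otherwise it starts the next round.

Divide the failure probability $2^{-k}\delta$ equally among the $O(\log(2+(v_+-v_-)/\eps))$ tests of round $k$. With probability at least $1-\delta$, Theorem~\ref{thm:margins} holds for every test. Assume that it does.

\proofstep{Step 2: correctness}
Let $x^\star$ solve \eqref{eq:problem}. The margins are concave in $(x,v)$ and nondecreasing in $v$, and $s(x^\star,F^\star)\ge0$. By Theorem~\ref{thm:margins}(i), $x$ is feasible, $F(x)<v$, and $\Cost(s(x,v))\le9N$. If $v\ge F^\star+\eps$, then
\[
s\bigl(\tfrac12(x+x^\star),\,v-\tfrac12\eps\bigr)\ge\tfrac12s(x,v).
\]
This profile costs at most $36N$, so the last test succeeds. Any output therefore has $F(x)<F^\star+\eps$.

\proofstep{Step 3: termination}
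Replacing $z$ by $\frac14z+\frac34x^\star$ shows that $\Cost_{\eps/4}\le16\Cost_\eps$. Once $N/(C_0\log^2N)>16\Cost_\eps$, every tested level of at least $F^\star+\eps/4$ succeeds. Bisection then ends with $v\le F^\star+\eps/2$. No point has all margins positive at a level of at most $F^\star$, so the last test fails and the algorithm stops. Summing the query bounds over the rounds proves the claim.
\end{proof}

\begin{remark}[The cost of an inactive constraint]
Suppose that $c_i(x^\circ)\le-\varsigma<0$ for all $i\notin\mathcal O$. Put $\eta=\min\{1/2,\ \eps/(2D\max_{i\in\mathcal O}G_i)\}$ and $z=(1-\eta)x^\star+\eta x^\circ$. At level $F^\star+\eps$, the objective margins of $z$ are at least $\eps/2$, and constraint $i$ has margin at least $|c_i(x^\star)|/2+\eta\varsigma$. A constraint that is inactive at $x^\star$ thus contributes a bounded amount to this estimate of $\Cost_\eps$ as $\eps\to0$, even if it is violated elsewhere in $\X$. This is a query-complexity form of the dead zone sought by \citet{liu2026rcml}.
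\end{remark}

\subsection{Matching Lower Bounds}
\label{sec:lower}

Fix $(\sigma_i,G_i)_{i\le m}$, $D$ and a positive vector $s$. An \emph{$s$-solver} is a randomized algorithm that returns a point or \textsc{fail} and has two properties. On every instance, it returns an infeasible point with probability at most $1/3$. If some $z$ has $c(z)\le-s$, it returns a feasible point with probability at least $2/3$. Theorem~\ref{thm:margins} gives an $s$-solver with $\widetilde O(\Cost(s))$ queries.

The next proof adapts the chain of \citet{carmon2021} and the classical instance of \citet{nemirovski1983}. We include the details because we need their feasibility form with unequal margins.

\begin{theorem}[Tightness for every profile]
\label{thm:lower}
On a Euclidean ball of diameter $D$ and sufficiently large dimension, an $s$-solver that makes at most $Q$ queries must have $Q=\Omega\bigl(\Cost(s)/\log(2\Cost(s))\bigr)$.
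\end{theorem}

\begin{proof}
\proofstep{Step 1: the noise term}
Take $c_i\equiv-s_i$ for all $i$, with zero subgradients and Gaussian value noise of variance $\sigma_i^2$. Let $N_i$ count the value queries to $c_i$. Changing a single $c_i$ to $+s_i$ makes every point infeasible, so it changes the law of the run by at least $1/3$ in total variation. Hence $\Pr(N_i\ge1)\ge1/3$. If $\sigma_i>0$, the chain rule for relative entropy and Pinsker's inequality also give $(2s_i^2/\sigma_i^2)\E N_i\ge2/9$. Thus $Q=\Omega(m+\sum_i\sigma_i^2/s_i^2)$.

\proofstep{Step 2: a hidden chain}
Let $A\ge16$, and let $\mathcal I$ be a set of $\mu\ge1$ indices with $G_iD/s_i\ge A$. Outside $\mathcal I$ put $c_i\equiv-s_i$. For $i\in\mathcal I$ put $c_i(x)=\frac12G_iD\,f_i(2x/D)$, where $f_i$ is $1$-Lipschitz on the unit ball. Then $f_i\le-2/A$ implies $c_i\le-s_i$. From now on we work on the unit ball.

Let $k=\lfloor(A/12)^{2/3}\rfloor\ge1$ and $\gamma=k^{-3/2}/6\ge2/A$. Draw a uniformly random orthonormal system $w_1,\dots,w_k$ and independent uniform labels $\pi_1,\dots,\pi_k\in\mathcal I$. Write $\xi_0=k^{-1/2}$ and $\xi_j=\langle w_j,x\rangle$, and set
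\[
\ell_j(x)=\tfrac12(\xi_{j-1}-\xi_j),\qquad
f_i(x)=\max\Bigl\{\gamma,\ \max_{j:\pi_j=i}\ell_j(x)\Bigr\}-2\gamma .
\]
The oracle returns exact values and the gradient of the first maximal piece. At $z=k^{-1/2}\sum_jw_j$ every $f_i$ equals $-\gamma$, so $c(z)\le-s$. Every feasible point has $\xi_k\ge k^{-1/2}-4k\gamma\ge\gamma$.

\proofstep{Step 3: the lag term}
Suppose that $Q\le\mu k/40$. Run the algorithm against a simulated oracle with a counter $p$, initially $0$. On a query $(i,x)$, this oracle first increments $p$ if $p<k$ and $i=\pi_{p+1}$. It then answers as if the pieces $\ell_j$ with $j>p$ were absent.

Call a query or the output \emph{blind} if $|\xi_j|<\gamma$ for all $j>p$, where $p$ is the counter just before it. The simulated history up to that moment is determined by the random seed, the labels and $w_1,\dots,w_p$. Each later $w_j$ is therefore conditionally uniform on the unit sphere of a subspace of dimension at least $n-k$. By Chebyshev's inequality, all queries and the output are blind except with probability $(Q+1)k/(\gamma^2(n-k))$. This is at most $1/10$ for large $n$. At a blind query, every omitted piece of $f_i$ has index at least $p+2$ and so is below $\gamma$. On this event, the simulated and true runs coincide.

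Between two increments, the answers reveal nothing about $\pi_{p+1}$ beyond the indices that have been excluded. The next increment thus comes within $\mu/20$ queries with conditional probability at most $1/20$. Reaching $p=k$ within $\mu k/40$ queries requires at least $k/2$ such quick increments. By Markov's inequality, this has probability at most $1/10$. A blind output with $p<k$ is infeasible. The algorithm therefore succeeds with probability at most $1/5$ on average over the instance, a contradiction. Hence $Q=\Omega(\mu A^{2/3})$.

\proofstep{Step 4: the shared term}
Now let $\mathcal I=\{i\}$, $k=\lfloor A^2/16\rfloor$ and $\gamma=k^{-3/2}/6$. Use
\[
\ell_j(x)=\tfrac12k^{-1/2}-\xi_j-2j\gamma,\qquad f_i=\max_{j\le k}\ell_j .
\]
Again $f_i(z)\le-2/A$, and feasibility forces $\xi_k\ge\gamma$. At a blind query, $\ell_j<\ell_{p+1}$ for all $j\ge p+2$. The same simulation applies, with at most one increment per query. It gives $Q\ge k=\Omega(A^2)$.

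\proofstep{Step 5: combining the bounds}
Indices with $G_iD/s_i<16$ contribute $O(m)$ to the lag terms and the shared term. Group the other indices according to the dyadic interval that contains $G_iD/s_i$. There are $O(\log(2\Cost(s)))$ groups. Apply Step~3 to the group with the largest total lag cost and Step~4 to the largest ratio. Together with Step~1, this proves the theorem.
\end{proof}

\begin{corollary}[Minimizing the worst expected loss]
\label{cor:minmax}
Let $m\ge2$, $\sigma_i=\sigma$, $G_i=G$ and $\eps\le GD/16$. Over Euclidean balls of diameter $D$ and arbitrary dimension, the query complexity of finding an $\eps$-minimizer of $\max_ic_i$ with probability $2/3$ is
\[
\widetilde\Theta\bigl(m\sigma^2/\eps^2+m(GD/\eps)^{2/3}+(GD/\eps)^2\bigr).
\]
\end{corollary}

\begin{proof}
\textit{(i) Upper bound.}
Estimate each $c_i(x_0)$ to within $GD$ by a median of means. This costs $\widetilde O(m+m\sigma^2/\eps^2)$ queries and locates $F^\star$ in an interval of length $3GD$. Apply Theorem~\ref{thm:opt} with every index in $\mathcal O$. Taking $z=x^\star$ gives $\Cost_\eps\le\Cost(\eps,\dots,\eps)$. Abort the run if it exceeds the resulting bound.

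\noindent\textit{(ii) Lower bound.}
On the instances of Steps~2--4 above with $s_i=\eps$, every $\eps$-minimizer is feasible. Those steps use only the success probability, so they give the last two terms.

For the first term, let $\xi=8\eps x^{(1)}/D\in[-4\eps,4\eps]$, where $x^{(1)}$ is the first coordinate. Let $c_i=\chi_i\xi$, where each sign $\chi_i=\pm1$ occurs at least $\lfloor m/2\rfloor$ times. Use exact gradients and Gaussian value noise. For some sign $\chi$, the output satisfies $\chi\xi\ge0$ with probability at least $1/2$. Adding $4\eps$ to any one $c_i$ with $\chi_i=\chi$ makes all such points at least $2\eps$-suboptimal, so this probability must fall to $1/3$ or less. As in Step~1, each of these indices receives $\Omega(\sigma^2/\eps^2)$ queries in expectation on the unshifted instance.
\end{proof}

\subsection{Summary of the Results}

The function $\Cost$ in \eqref{eq:cost} is the dimension-free query complexity of convex feasibility with margins $s$, up to logarithms. Each constraint pays a noise cost and a lag cost at its own margin, and the subgradient cost is paid once. The margins need not be known. The upper bound extends to optimization, where it is evaluated at the cheapest near-optimal decision.

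\section{Conclusion}
\label{sec:conclusion}

Noise and lag compete within a single filter, but their query costs are additive. A multiplier method attains the additive bound when its pressure is sampled without bias and its memory is corrected only as often as the dissipated energy requires.

The result has limitations. It counts queries, whereas a direct implementation of DRML also updates the state of every constraint at each step. The constants and logarithmic factors are large, and we report no experiments. The lower bound is a worst case over nonsmooth Euclidean instances of high dimension. The corresponding law for smooth or strongly convex functions is not settled here.

\end{document}
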